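\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\mm{\mathbf{m}}
\def\xx{\mathbf{x}}
\def\yy{\mathbf{y}}
\def\hh{\mathbf{h}}
\def\one{\mathbf{1}}
\def\wh{\widehat}
\def\la{\langle}
\def\ra{\rangle}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\TAP}{TAP}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{On Spurious Solutions of the TAP Equations and Plefka's Second Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
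\maketitle

\begin{abstract}
Bolthausen proposed a spin glass with biased spins and a quartic correction as a toy model for the Sherrington-Kirkpatrick (SK) model near a solution of the TAP equations. Brennecke and Schertzer showed that its quenched and annealed free energies can differ although the de Almeida-Thouless condition holds. We ask whether this also happens at actual TAP solutions of the SK model, and we prove that it does for every fixed external field and all sufficiently low temperatures. With high probability, the TAP free energy then has at least $e^{N/8}$ nondegenerate local maxima which strictly satisfy Plefka's condition, and at which it overestimates the weight of the whole surrounding valley by an exponential factor. The remedy is Plefka's second condition,
\[ \frac{2\beta^2}{N}\sum_{i=1}^N m_i^2(1-m_i^2)\leq 1. \]
We show that, at every temperature, the two conditions together imply that the generalized TAP correction of Chen, Panchenko and Subag equals the classical one. At low temperature, the constant in the second condition is optimal, even among local maxima.
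\end{abstract}

\section{Introduction and Main Results}

Let $G$ be an $N\times N$ GOE matrix, with entries of variance $1/N$ off the diagonal and $2/N$ on it. For $\beta>0$ and $h\in\bR$, the SK Hamiltonian and the TAP free energy \cite{TAP} are the functions on $[-1,1]^N$ given by
\[ H(\mm):=\frac\beta2\la \mm,G\mm\ra+h\sum_{i=1}^N m_i,\qquad F(\mm):=H(\mm)+\sum_{i=1}^N I(m_i)+\frac{N\beta^2}{4}(1-q)^2. \]
Here, $q=q(\mm):=\|\mm\|^2/N$ and $I(m):=-\frac{1+m}2\log\frac{1+m}2-\frac{1-m}2\log\frac{1-m}2$. A \emph{TAP solution} is a critical point $\mm\in(-1,1)^N$ of $F$, that is,
\[ m_i=\tanh\big(h+\beta(G\mm)_i-\beta^2(1-q)m_i\big),\qquad 1\leq i\leq N. \]
The TAP approach regards $\mm$ as the magnetization of a state of total Boltzmann weight $e^{F(\mm)}$. Plefka \cite{Ple} proposed two conditions for its validity,
\be\label{eq:plefka} P_1(\mm):=\frac{\beta^2}N\sum_{i=1}^N(1-m_i^2)^2\leq1,\qquad P_2(\mm):=\frac{2\beta^2}N\sum_{i=1}^Nm_i^2(1-m_i^2)\leq1. \ee
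The first is the analogue of the de Almeida-Thouless (AT) condition, and it is the one usually called Plefka's condition. The relevance of the second was questioned by Owen \cite{Owen}. Gufler, Schertzer and Schmidt \cite{GSS} proved that it governs an outlier of the Hessian $\nabla^2F(\mm)$ when $\mm$ is independent of the disorder.

Recentering the spins at $\mm$ leads to the partition function
\be\label{eq:toy} Z_{N,\beta,\mm}:=\sum_{\sigma\in\{-1,1\}^N}p_\mm(\sigma)\,e^{H_{N,\beta,\mm}(\sigma)},\qquad H_{N,\beta,\mm}(\sigma):=\frac\beta2\la\wh\sigma,G\wh\sigma\ra-\frac{\beta^2}{4N}\|\wh\sigma\|^4, \ee
where $\wh\sigma:=\sigma-\mm$ and $p_\mm(\sigma):=\prod_i\frac12(1+m_i\sigma_i)$. Indeed, we have
\be\label{eq:basic} \log p_\mm(\sigma)=\sum_{i}\big(\wh\sigma_i\artanh m_i-I(m_i)\big),\qquad \|\wh\sigma\|^2=N(1-q)-2\la\mm,\wh\sigma\ra, \ee
and expanding $H$ around a TAP solution $\mm$ gives the exact identity
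\be\label{eq:id} \sum_{\sigma\in\{-1,1\}^N}\exp\Big(H(\sigma)-\frac{\beta^2}N\la\mm,\wh\sigma\ra^2\Big)=e^{F(\mm)}\,Z_{N,\beta,\mm}. \ee
The left hand side is a smoothed version of the weight of the band
\[ B(\mm,\epsilon):=\big\{\sigma\in\{-1,1\}^N:|\la\mm,\sigma-\mm\ra|<\epsilon N\big\}. \]

For a constant vector $\mm=(m,\dots,m)$, \eqref{eq:toy} is the toy model $Z_{N,\beta,m}$ of Bolthausen \cite{Bolt}. It has expectation one. Brennecke and Schertzer \cite{BS} showed that $\frac1N\bE\log Z_{N,\beta,m}$ does not tend to zero if
\be\label{eq:BS} \beta^2(1-m^2)^2>4I(m), \ee
and for $|m|$ close to one this is compatible with $P_1<1$. Chen, Panchenko and Subag \cite{CPS1} had already remarked that $P_1\leq1$ might not suffice for the classical TAP correction to be correct at every vector.

A constant vector is, however, far from solving the TAP equations, and one could suspect that the phenomenon of \cite{BS} is an artifact of this choice. In the SK model itself the AT condition does characterize the replica symmetric phase, as proved by Lopatto \cite{Lop}, in contrast with mixed $p$-spin models \cite{MS}. This leads to the following question. \emph{Does the failure found in \cite{BS} occur at TAP solutions of the SK model, or even at local maxima of $F$, and which condition rules it out?}

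Our first result shows that at low temperature the toy model is present inside the SK model. We say that an event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$, all other parameters being fixed.

\begin{theorem}\label{thm:embed}
Let $h\in\bR$, $m\in(0,1)$ and $b>0$, with $b^2(1-m^2)^2<1$ and $2b^2m^2(1-m^2)\neq1$. There is $c>0$, and for every $\epsilon>0$ there is $\beta_0$, such that the following holds for every $\beta\geq\beta_0$ and $k:=\lfloor Nb^2/\beta^2\rfloor$. W.h.p.\ there are at least $e^{N/8}$ TAP solutions $\mm$ such that
\be\label{eq:profile} \sum_{i\leq k}(m_i-m)^2+\sum_{i>k}(1-|m_i|)^2\leq e^{-c\beta}N \ee
and $\big|\log Z_{N,\beta,\mm}-\bE\log Z_{k,b,m}\big|\leq\epsilon k$.
\end{theorem}

For these solutions, \eqref{eq:BS} with $b$ in place of $\beta$ means that the TAP entropy
\[ S(\mm):=(1-\beta\partial_\beta-h\partial_h)F(\mm)=\sum_{i=1}^NI(m_i)-\frac{N\beta^2}4(1-q)^2 \]
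is negative. A refinement of the construction gives spurious solutions that are also local maxima.

\begin{theorem}\label{thm:spurious}
There is an absolute constant $r>0$ with the following property. For all $h\in\bR$ and $\epsilon>0$ there are $c,\beta_0>0$ such that for every $\beta\geq\beta_0$, w.h.p.:
\begin{enumerate}
\item[(i)] At least $e^{N/8}$ TAP solutions satisfy $P_1(\mm)\leq1-c$ and $S(\mm)\leq-cN/\beta^2$.
\item[(ii)] At least $e^{N/8}$ TAP solutions satisfy $\nabla^2F(\mm)\preceq-c$, $P_1(\mm)\leq1-c$, $P_2(\mm)\leq1+\epsilon$ and
\be\label{eq:deficit} \log\sum_{\sigma:\,\|\sigma-\mm\|^2\leq rN}e^{H(\sigma)}\leq F(\mm)-\frac{cN}{\beta^2}. \ee
\end{enumerate}
\end{theorem}

Note that $\beta^2(1-q)=P_1+P_2/2$. By \eqref{eq:basic}, the ball in \eqref{eq:deficit} is therefore much larger than the putative state, and for large $\beta$ it contains the band $B(\mm,r/4)$. Thus the TAP equations, strict local concavity and the strict first Plefka condition together do not guarantee that there is a state of weight $e^{F(\mm)}$ at $\mm$. Our last result shows that Plefka's second condition excludes such a deficit. It concerns all $\mm$, however they depend on the disorder.

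\begin{theorem}\label{thm:plefka}
Let $\beta>0$, $h\in\bR$ and $\epsilon>0$. W.h.p., every $\mm\in[-1,1]^N$ that satisfies both conditions in \eqref{eq:plefka} also satisfies
\be\label{eq:lower} \log\sum_{\sigma\in B(\mm,\epsilon)}e^{H(\sigma)}\geq F(\mm)-\epsilon N. \ee
Moreover, at every such $\mm$ the generalized TAP correction of \cite{CPS1,CPS2}, recalled in \eqref{eq:gTAP}, equals the classical correction $\frac1N\sum_iI(m_i)+\frac{\beta^2}4(1-q)^2$. If $\beta\leq3/2$, both conclusions hold under the condition $P_1(\mm)\leq1$ alone.
\end{theorem}

By Theorem \ref{thm:spurious}(ii), there is no $\epsilon>0$ for which $P_2\leq1$ can be replaced by $P_2\leq1+\epsilon$ at all temperatures. The reason for this sharpness is that, for constant vectors, $P_2$ overtakes $P_1$ at $m^2=1/3$. This is also the bias at which the transition in the associated spiked matrix model is expected to become discontinuous \cite{BDM,CLM}. We make no claim about the maximum of $F$ over $\{P_1\leq1\}$, or about the solutions that describe equilibrium.

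The construction starts from gapped states, that is, configurations whose local fields are bounded away from zero. Their existence up to the optimal gap is the subject of \cite{MSS,DGZ}, and Sellke \cite{Sel} used them as bottlenecks for the Glauber dynamics. The existence proof in \cite{MSS} rests on a numerical verification. We need only a small gap, but exponentially many states, and Lemma \ref{lem:gapped} provides these without computer assistance. We then spend a small part of their entropy to prescribe the fields that they exert on $k$ further spins. These $k$ spins form the toy model.

\section{Proof of Theorem \ref{thm:embed}}\label{sec:embed}

The proof rests on two lemmas. We use repeatedly that a function of an $n\times n$ GOE matrix which is $1$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-nt^2/4}$.

The first moment in the next lemma is classical \cite{BM}, the block decomposition of the second moment is as in \cite{MSS,DGZ}, and the final concentration step follows an idea of Frieze \cite{Fri}. The point is to work at an energy at which the second moment has an elementary bound.

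\begin{lemma}\label{lem:gapped}
There is an absolute constant $\gamma\in(0,\frac14)$ such that the following holds for every $\epsilon>0$. If $W$ is an $n\times n$ GOE matrix, then w.h.p.\ at least $e^{n/7}$ configurations $\sigma\in\{-1,1\}^n$ satisfy $\sigma_i(W\sigma)_i\geq4\gamma$ for all but at most $\epsilon n$ indices $i$.
\end{lemma}

\begin{proof}
Let $\xi_1,\xi_2$ be independent standard Gaussians. For $p\in(0,1)$ and $g\in\bR$, let $Q_g(p)$ be the probability of the event
\[ \sqrt p\,\xi_1\geq\sqrt{1-p}\,|\xi_2|+g, \]
and let $\mu_g(p)$ be the conditional mean of $\sqrt p\,\xi_1$ given this event. Both functions are smooth in $(g,p)$. Rotating by $\pi/4$ shows that $Q_g(\frac12)=\bP(\xi_1\geq g)^2$ and that $\mu:=\mu_g(\frac12)=\bE(\xi_1\,|\,\xi_1\geq g)$.

For $g>0$, set $\ell_i(\sigma):=\sigma_i(W\sigma)_i$ and
\[ \cE_\sigma:=\Big\{\min_i\ell_i(\sigma)\geq g,\ \Big|\frac1n\sum_i\ell_i(\sigma)-\mu\Big|\leq n^{-1/4}\Big\},\qquad Y:=\sum_\sigma\one_{\cE_\sigma}. \]
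The vector $\ell(\sigma)$ is centered Gaussian with covariance $\mathrm{Id}+\one\one^T/n$. Its density with respect to the standard Gaussian measure is $2^{-1/2}\exp((\sum_i\ell_i)^2/4n)$. By the law of large numbers,
\be\label{eq:first} \lim_{n\to\infty}\frac1n\log\bE Y=\frac{\mu^2}4+\frac12\log\big(4Q_g(\tfrac12)\big). \ee
As $g\to0$, this tends to $\frac1{2\pi}$. We take $g$ so small that it exceeds $\frac17$.

We claim that $\bE Y^2\leq e^{o(n)}(\bE Y)^2$ if $g$ is small enough. Define $\rho_0\in(0,1)$ by $I(\rho_0)=\frac17$. Pairs $\sigma,\tau$ whose overlap $\rho:=\la\sigma,\tau\ra/n$ satisfies $|\rho|>\rho_0$ contribute at most $2e^{n/7}\bE Y$. So let $|\rho|\leq\rho_0$ and $p:=(1+\rho)/2$. By symmetry, assume that $\sigma=\one$, and that $\tau$ equals $1$ on a set $A$ of size $pn$ and $-1$ on its complement $B$. Let $u_i$ be the sum of $W_{ij}$ over the $j$ in the same block as $i$, and $w_i$ the sum over the other block. Then $\ell_i(\sigma)=u_i+w_i$ and $\ell_i(\tau)=u_i-w_i$, and the vectors $u_A$, $u_B$ and $w$ are independent. Denote by $x$ and $y$ the averages of $u$ over $A$ and over $B$. On $\cE_\sigma\cap\cE_\tau$ we have
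\be\label{eq:pair} u_i\geq|w_i|+g\ \text{ for all }i,\qquad |px+(1-p)y-\mu|\leq n^{-1/4}. \ee
Since $\sum_Aw_i=\sum_Bw_i$, the average $\bar w_B$ of $w$ over $B$ is $O(n^{-1/4})$ on this event.

The vector $w_B-\bar w_B\one$ is uncorrelated with $w_A$. We replace $w_B$ by $w_B+(\zeta-\bar w_B)\one$, where $\zeta$ is an independent copy of $\bar w_B$. This makes all entries of $w$ independent, of variance $1-p$ on $A$ and $p$ on $B$. Since $\bP(|\zeta|\leq n^{-1/4})\geq\frac12$, the replacement costs a factor $2$ and a change of $g$ by $O(n^{-1/4})$ in \eqref{eq:pair}. Next, $u$ has density $\frac12e^{n(x^2+y^2)/4}$ with respect to independent Gaussians of variance $p$ on $A$ and $1-p$ on $B$. For independent entries, the first event in \eqref{eq:pair} has probability $Q_g(p)^{pn}Q_g(1-p)^{(1-p)n}$.

By the Brascamp-Lieb inequality \cite{BL}, restricting a Gaussian measure with any mean to a convex set does not increase the variance of linear functions. We apply this to the second derivative of the logarithmic moment generating function. It shows that, conditionally on the first event in \eqref{eq:pair}, the independent variables $x-\mu_g(p)$ and $y-\mu_g(1-p)$ are sub-Gaussian with variance proxy $1/n$. On \eqref{eq:pair}, the point $(x,y)$ lies in a bounded set, which we cover by squares of side $1/n$. Together with \eqref{eq:first}, we obtain, uniformly in $|\rho|\leq\rho_0$,
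\[ 2^{-n}\binom n{pn}\frac{\bP(\cE_\sigma\cap\cE_\tau)}{\bP(\cE_\sigma)^2}\leq e^{n\Psi_g(\rho)+o(n)}, \]
where
\be\label{eq:Psi}\begin{split}
\Psi_g(\rho):={}&p\log\frac{Q_g(p)}{2p\,Q_g(\frac12)}+(1-p)\log\frac{Q_g(1-p)}{2(1-p)Q_g(\frac12)}\\
&+\max_{px+(1-p)y=\mu}\Big(\frac{x^2+y^2-2\mu^2}4-\frac{(x-\mu_g(p))^2+(y-\mu_g(1-p))^2}2\Big).
\end{split}\ee
This function is smooth in $(g,\rho)$ and even in $\rho$, and $\Psi_g(0)=0$ for every $g$.

Now let $g=0$ and write $\rho=\sin(\pi t/2)$ with $t\in[0,1)$. The event that defines $Q_0(p)$ is a wedge of half-angle $\frac\pi4(1+t)$. Polar coordinates give $\mu=\sqrt{2/\pi}$ and
\[ Q_0\Big(\frac{1\pm\rho}2\Big)=\frac{1\pm t}4,\qquad \mu_0\Big(\frac{1\pm\rho}2\Big)=\mu\,\frac{1\pm\rho}{1\pm t}. \]
By Pinsker's inequality, the first line of \eqref{eq:Psi} is at most $-(\rho-t)^2/2$. In the second line, substitute $x=\mu(1+(1-\rho)s)$ and $y=\mu(1-(1+\rho)s)$, and set $a_\pm:=(\rho-t)/(1\pm t)$. The maximum becomes
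\be\label{eq:max} \mu^2\max_{s\in\bR}\Big(Ls-\frac{1+\rho^2}2s^2-\frac{a_+^2+a_-^2}2\Big)\leq\frac{\mu^2}2\big(L^2-a_-^2\big), \ee
with $L:=(1-\rho)a_++(1+\rho)a_--\rho$. A direct computation shows that
\[ a_--L=\frac{t(1-\rho)(1+2\rho-t)}{1-t^2}\geq0. \]
We have $\rho\geq(3t-t^3)/2$, by the remainder formula for Hermite interpolation of $\sin(\pi t/2)$ at the nodes $-1,-1,0,1,1$. Hence $2a_-\geq t(1+t)$ and $1-\rho\leq(1-t)(1-t/2)$. Using also $\rho\leq\pi t/2$, we find
\[ a_--L\leq\frac{t(1-t/2)(1+5t/2)}{1+t}\leq t(1+t)\leq2a_-. \]
Thus $|L|\leq a_-$, so that \eqref{eq:max} is nonpositive and $\Psi_0(\rho)\leq-t^2(1-t^2)^2/8$. The function $\Psi_g(\rho)/\rho^2$ extends continuously in $(g,\rho)$ to $\rho=0$, and we have shown that it is strictly negative on $\{0\}\times[-\rho_0,\rho_0]$. Therefore $\Psi_g\leq0$ on $[-\rho_0,\rho_0]$ for some small $g\in(0,1)$, which proves the claim.

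By the Paley-Zygmund inequality, the set of matrices for which $Y\geq e^{n/7}$ has probability $e^{-o(n)}$. The distance to this set in operator norm is $1$-Lipschitz in the Frobenius norm, so by concentration it tends to zero in probability. If $W'$ belongs to the set and $\sigma$ is counted by $Y(W')$, then $\sigma_i(W\sigma)_i\geq g/2$ for all but $4n\|W-W'\|^2/g^2$ indices. We take $\gamma:=g/8$.
\end{proof}

The second lemma says that any exponentially large set of configurations can be steered. We add one constraint at a time, as in the analysis of the Ising perceptron (see \cite{NS}). Each step uses the variance computation behind Sudakov's theorem on typical projections \cite{Sud}.

\begin{lemma}\label{lem:steer}
For every $\alpha\in(0,1)$ there is $C\geq1$ such that the following holds for every fixed $T\geq1$. Let $\cS\subset\{-1,1\}^n$ with $|\cS|\geq e^{\alpha n}$, let $k\leq n/(CT)$ and $z\in[-1,1]^k$, and let $a_1,\dots,a_k$ be independent centered Gaussian vectors with covariance $\mathrm{Id}/n$. Then w.h.p., uniformly in $\cS$, $k$ and $z$, there is $\sigma\in\cS$ such that $|\la a_j,\sigma\ra-z_j|\leq e^{-T}$ for all but at most $3e^{-T}n$ indices $j$.
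\end{lemma}

\begin{proof}
Set $\lambda:=\alpha/2$ and, for $\cT\subset\cS$,
\[ \Xi(\cT):=\max_{x\in\bR^n}\sum_{\sigma\in\cT}e^{-\lambda\|\sigma-x\|^2/2}. \]
The choice $x=0$ gives $\Xi(\cS)\geq e^{3\alpha n/4}$. We claim that there is $C_1=C_1(\alpha)$ such that, for every $j$ and every fixed $\cT$ with $\Xi(\cT)\geq e^{\alpha n/2}$, the set $\cT':=\{\sigma\in\cT:|\la a_j,\sigma\ra-z_j|\leq e^{-T}\}$ satisfies
\be\label{eq:onestep} \bP\big(\Xi(\cT')\geq e^{-C_1T}\,\Xi(\cT)\big)\geq1-2e^{-T}-o(1), \ee
with a uniform error term.

Let $x$ be a maximizer for $\cT$, and let $\nu(\sigma):=e^{-\lambda\|\sigma-x\|^2/2}/\Xi(\cT)$. This is a probability measure on $\cT$ whose atoms are at most $e^{-\alpha n/2}$. Comparing $x$ with $x+y/\lambda$ shows that
\[ \sum_\sigma\nu(\sigma)e^{\la y,\sigma-x\ra}\leq e^{\|y\|^2/2\lambda}\qquad\text{for all }y\in\bR^n. \]
Hence $\nu$ has mean $x$ and covariance at most $\lambda^{-1}\mathrm{Id}$. Let $\bar x$ be a unit vector with $x\in\bR\bar x$, and let $\Pi$ be the projection onto $\bar x^\perp$. Then
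\be\label{eq:orth} \sum_{\sigma,\tau}\nu(\sigma)\nu(\tau)\la\Pi\sigma,\Pi\tau\ra^2\leq n/\lambda^2. \ee
If $\|\Pi\sigma\|^2<sn$, then $\sigma$ is within Hamming distance $sn$ of $\sign(\bar x)$ or of $-\sign(\bar x)$. For a small $s=s(\alpha)>0$ there are at most $e^{\alpha n/4}$ such $\sigma$. Thus $\cT_0:=\{\sigma\in\cT:\|\Pi\sigma\|^2\geq sn\}$ has $\nu(\cT_0)\geq\frac12$.

We condition on the standard Gaussian $\xi:=\sqrt n\la a_j,\bar x\ra$. With probability at least $1-2e^{-T}$ it satisfies $\xi^2\leq2T$, which we now assume. For $\sigma\in\cT_0$, the variable $\la a_j,\sigma\ra$ is conditionally Gaussian, with mean in $[-|\xi|,|\xi|]$ and variance in $[s,1]$. So $\sigma\in\cT'$ with conditional probability at least $4e^{-C_1T}$, for a suitable $C_1$. The Hermite expansion shows that indicator functions of two jointly Gaussian variables have covariance at most the absolute value of the correlation of these variables. Here this is at most $|\la\Pi\sigma,\Pi\tau\ra|/(sn)$. By \eqref{eq:orth}, $\nu(\cT_0\cap\cT')$ has conditional variance at most $1/(\lambda s\sqrt n)$, while its conditional mean is at least $2e^{-C_1T}$. Since $\Xi(\cT')\geq\nu(\cT')\,\Xi(\cT)$, Chebyshev's inequality gives \eqref{eq:onestep}.

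Now start from $\cT=\cS$ and reveal $a_1,\dots,a_k$ in turn. Replace $\cT$ by $\cT'$ if the event in \eqref{eq:onestep} occurs, and skip the index otherwise. If $C\geq4C_1/\alpha$, then $\Xi(\cT)\geq e^{\alpha n/2}$ throughout, and the final set is nonempty. The number of skipped indices is dominated by a binomial variable with parameters $n$ and $2e^{-T}+o(1)$, which proves the lemma.
\end{proof}

We prove Theorem \ref{thm:embed} in a slightly more general setting, which is needed in Section \ref{sec:spurious}. Fix $h\in\bR$, $m\in(0,1)$, $b>0$ and $\theta\in[0,1)$, and set
\[ v:=1-m^2,\qquad a:=2b^2m^2-b\theta,\qquad k:=\lfloor Nb^2/\beta^2\rfloor,\qquad n:=N-k. \]
Let $R:=\{1,\dots,k\}$, $K:=\{k+1,\dots,N\}$ and $u:=\one_R/\sqrt k$. In the definitions of $H$, $F$ and $Z_{N,\beta,\mm}$, we use the matrix
\be\label{eq:planted} G:=W-\theta\sqrt{k/N}\,uu^T,\qquad W\text{ an }N\times N\text{ GOE matrix}, \ee
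and we replace $h\one$ by an arbitrary deterministic field $\hh\in[-|h|,|h|]^N$. The identity \eqref{eq:id} remains valid. We denote by $H_{k,b,m}$ the Hamiltonian of the toy model on $\{-1,1\}^R$ built from the $k\times k$ GOE matrix $\sqrt{N/k}\,W_{RR}$. We write $E_m$ for the expectation under $p_m$ on $\{-1,1\}^R$, and $X(\tau):=\sum_{i\in R}(\tau_i-m)$.

Below, $c,C>0$ may depend on $h,m,b,\theta$, but not on $\beta$ or $N$, and they may change from line to line. We take first $\beta$ and then $N$ large. The symbol $o_\beta(1)$ stands for a quantity which, for large $N$, is bounded in absolute value by a deterministic function of $\beta$ that vanishes as $\beta\to\infty$.

\begin{proposition}\label{prop:main}
Assume that $bv<1$ and that either
\[ \text{\emph{(A)}}\quad av<1,\qquad\text{or}\qquad\text{\emph{(B)}}\quad\theta=0\text{ and }av>1. \]
There is an absolute constant $r>0$ such that for all large $\beta$, w.h.p.\ and uniformly in $\hh$, at least $e^{N/8}$ TAP solutions $\mm$ satisfy \eqref{eq:profile} as well as
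\begin{align}
\log\sum_{\tau:\,\|\tau-\mm\|^2\leq rN}e^{H(\tau)}&=F(\mm)+\log E_m\exp\Big(H_{k,b,m}+\frac{aX^2}{2k}\Big)+o_\beta(1)k,\label{eq:ball}\\
\log Z_{N,\beta,\mm}&=\log E_m\exp\Big(H_{k,b,m}-\frac{b\theta X^2}{2k}\Big)+o_\beta(1)k.\label{eq:band}
\end{align}
In case \emph{(A)}, these solutions also satisfy $\nabla^2F(\mm)\preceq-c$.
\end{proposition}

\begin{proof}
We work on the event $\|G\|\leq3$, which holds w.h.p. Set $\delta_0:=b^2v$. For $\sigma\in\{-1,1\}^K$, define
\[ \xx=\xx^\sigma:=(m\one_R,\sigma),\qquad \yy=\yy^\sigma:=\beta G\xx+\hh-\delta_0\xx. \]
Note that $\beta^2(1-q(\xx))\to\delta_0$ as $N\to\infty$.

\medskip\noindent\emph{Step 1: Approximate solutions.}
By Lemma \ref{lem:gapped}, applied to $\sqrt{N/n}\,G_{KK}$, w.h.p.\ there is a set $\cS$ of at least $e^{n/7}$ configurations such that $\sigma_i(G_{KK}\sigma)_i\geq3\gamma$ for all but $e^{-\beta}N$ indices $i\in K$. The vector $W\one_R$ is centered Gaussian with covariance $\frac kN(\mathrm{Id}+uu^T)$. Since $k/N\leq b^2/\beta^2$, w.h.p.\ $|(G\one_R)_i|\leq\gamma$ for all but $e^{-\beta}N$ indices $i\leq N$. For the non-exceptional $j\in R$, the numbers
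\[ z_j:=\sqrt{N/n}\,\big(\beta^{-1}(\artanh m+\delta_0m-h_j)-m(G\one_R)_j\big) \]
lie in $[-1,1]$. For the other $j\in R$ we set $z_j:=0$.

Both $\cS$ and $z$ are independent of $G_{RK}$. Take $\alpha:=1/200$ and split $\cS$ into as many disjoint subsets of size at least $e^{\alpha n}$ as possible. To each of them we apply Lemma \ref{lem:steer}, with $T=\beta$ and with the rows of $\sqrt{N/n}\,G_{RK}$ as the vectors $a_j$. This is allowed because $k\leq n/(C\beta)$ for large $\beta$. By Markov's inequality, w.h.p.\ its conclusion holds for at least half of the subsets. Since $\frac17-\alpha>0.13$, we obtain at least $e^{0.13N}$ configurations $\sigma$ such that, for all but $5e^{-\beta}N$ indices,
\be\label{eq:good} |y_i-\artanh m|\leq\beta e^{-\beta}\quad(i\in R),\qquad \sigma_iy_i\geq\gamma\beta\quad(i\in K). \ee
We call these configurations \emph{good}. Since $\|\yy\|\leq4\beta\sqrt N$, every good $\sigma$ satisfies
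\be\label{eq:approx} \|\tanh\yy-\xx\|\leq e^{-c\beta}\sqrt N,\qquad \sum_{i\text{ violating }\eqref{eq:good}}|y_i|\leq e^{-c\beta}N. \ee

\medskip\noindent\emph{Step 2: Local concavity.}
Let $\eta:=e^{-\sqrt\beta}$ and $U_\sigma:=\{\mm\in(-1,1)^N:\|\mm-\xx^\sigma\|<\eta\sqrt N\}$. Define
\[ A=A(\mm,\delta):=\diag\Big(\frac1{1-m_i^2}\Big)+\delta-\beta G,\qquad \chi(\mm,\delta):=\frac{2\beta^2}N\la\mm,A^{-1}\mm\ra-1. \]
We claim that there is $\kappa>0$, independent of $\beta$, such that w.h.p., for all $\sigma\in\{-1,1\}^K$, $\mm\in U_\sigma$ and $|\delta-\delta_0|\leq\eta$,
\be\label{eq:concave} A\succeq\kappa,\qquad |\chi|\geq\beta^{-3},\qquad\text{and in case (A),}\quad A-\frac{2\beta^2}N\mm\mm^T\succeq\kappa. \ee

Set $a':=\max(a,0)$ in case (A) and $a':=0$ in case (B). Choose $\lambda\in(0,\frac12)$ such that $\max(b^2v^2,a'v)<1-\lambda v$. For a set $E$ of at most $\eta N$ sites, let $D_E$ be the diagonal matrix with entries $v^{-1}-\lambda$ on $R\setminus E$, $\beta^4$ on $K\setminus E$ and $\frac12$ on $E$. Then $a'\la u,D_E^{-1}u\ra\leq1-c$. Hence $M_E:=D_E-a'uu^T$ is positive definite, and the Sherman-Morrison formula gives $\tr M_E^{-1}\leq\tr D_E^{-1}+C$. We now use the Sudakov-Fernique inequality, as was done for TAP Hessians in \cite{Cel}. With a standard Gaussian vector $\xi\in\bR^N$, it yields
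\[\begin{split} \bE\,\lambda_{\max}(\beta W-M_E)&\leq\bE\max_{\|w\|=1}\Big(\frac{2\beta}{\sqrt N}\la\xi,w\ra-\la w,M_Ew\ra\Big)\\
&\leq\frac{\beta^2}N\tr M_E^{-1}\leq\frac{b^2v}{1-\lambda v}+o_\beta(1). \end{split}\]
This eigenvalue exceeds its mean by $1/\beta$ with probability at most $2e^{-N/4\beta^4}$, and there are at most $e^{N\eta\log(e/\eta)}$ sets $E$. So w.h.p., for all $E$,
\be\label{eq:SF} \beta W\preceq D_E-a'uu^T+\frac{b^2v}{1-\lambda v}+o_\beta(1). \ee

Given $\mm\in U_\sigma$, take $E:=\{i:|m_i-x_i|>\sqrt\eta\}$, so that $|E|\leq\eta N$. Then $(1-m_i^2)^{-1}$ equals $v^{-1}+o_\beta(1)$ on $R\setminus E$, is at least $1/(2\sqrt\eta)$ on $K\setminus E$, and is at least $1$ on $E$. Let $\Pi$ be the coordinate projection onto $K\setminus E$. From \eqref{eq:planted} and \eqref{eq:SF} we get
\be\label{eq:Alow} A\succeq2\kappa-o_\beta(1)+(a'+b\theta)uu^T+\beta^4\Pi,\qquad 2\kappa:=\lambda\Big(1-\frac{b^2v^2}{1-\lambda v}\Big)>0. \ee
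In particular, $A\succeq\kappa$.

In case (A), write $\mm=m\sqrt k\,u+\Pi\mm+\mm'$, where $\|\mm'\|^2\leq2\eta N$. For every $w\in\bR^N$, the Cauchy-Schwarz inequality gives
\[ \frac{2\beta^2}N\la\mm,w\ra^2\leq(1+\beta^{-1})\,2b^2m^2\la u,w\ra^2+C\beta^3\big(\|\Pi w\|^2+\eta\|w\|^2\big). \]
Since $a'+b\theta\geq2b^2m^2$, the last bound in \eqref{eq:concave} follows from \eqref{eq:Alow}. It implies $A\succeq(2\beta^2+\kappa)\mm\mm^T/N$, and therefore $\chi\leq-\kappa/(2\beta^2+\kappa)\leq-\beta^{-3}$.

In case (B), consider the matrix $A_0:=v^{-1}+b^2v-\beta W_{RR}$ on $\bR^R$ and the vector $w^0:=A_0^{-1}u$. Since $v^{-1}+b^2v>2b$, w.h.p.\ $c\preceq A_0\preceq C$. By orthogonal invariance, the semicircle law and $bv<1$, we have $\la u,w^0\ra\to v$ in probability. By orthogonal invariance again, the component of $w^0$ orthogonal to $u$ has a uniformly distributed direction. Since $\eta N/k=o_\beta(1)$, it follows that w.h.p.\ the restriction of $w^0$ to every set of at most $\eta N$ sites has norm $o_\beta(1)$. Let $w\in\bR^N$ agree with $w^0$ on $R\setminus E$ and vanish elsewhere. Then $\la w,Aw\ra=v+o_\beta(1)$ and $\la\mm,w\ra=\sqrt k\,(mv+o_\beta(1))$, so that
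\[ \chi\geq\frac{2\beta^2}N\,\frac{\la\mm,w\ra^2}{\la w,Aw\ra}-1=av-1+o_\beta(1)\geq c. \]
This proves \eqref{eq:concave}.

\medskip\noindent\emph{Step 3: Exact solutions.}
Fix a good $\sigma$. For $|\delta-\delta_0|\leq\eta^2$, the function
\[ F_\delta(\mm):=H(\mm)+\sum_iI(m_i)-\frac\delta2\|\mm\|^2 \]
has Hessian $-A\preceq-\kappa$ on the convex set $U_\sigma$. By \eqref{eq:approx}, the point $\xx':=\tanh\yy$ lies in $U_\sigma$, and
\[ \nabla F_\delta(\xx')=(\beta G-\delta_0)(\xx'-\xx)-(\delta-\delta_0)\xx'. \]
The unique maximizer $\mm(\delta)$ of $F_\delta$ on the closure of $U_\sigma$ is within distance $2\|\nabla F_\delta(\xx')\|/\kappa$ of $\xx'$. Hence
\be\label{eq:close} \|\mm(\delta)-\xx\|\leq C\big(e^{-c\beta}+|\delta-\delta_0|\big)\sqrt N<\eta\sqrt N. \ee
None of its coordinates equals $\pm1$, because $I'(\pm1)=\mp\infty$. It is therefore a critical point of $F_\delta$. By the implicit function theorem it is smooth in $\delta$, with derivative $-A^{-1}\mm(\delta)$.

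It follows that $\varphi(\delta):=\beta^2(1-q(\mm(\delta)))-\delta$ has the continuous derivative $\chi(\mm(\delta),\delta)$. We have $|\varphi(\delta_0)|\leq e^{-c\beta}$ by \eqref{eq:close}, and $|\varphi'|\geq\beta^{-3}$ by \eqref{eq:concave}. So $\varphi$ vanishes at some $\delta$ with $|\delta-\delta_0|\leq\beta^3e^{-c\beta}$. For this $\delta$, the vector $\mm:=\mm(\delta)$ is a TAP solution, and
\be\label{eq:veryclose} \|\mm-\xx^\sigma\|\leq e^{-c\beta}\sqrt N. \ee
This gives \eqref{eq:profile}. Since $-\nabla^2F(\mm)=A-2\beta^2\mm\mm^T/N$, the Hessian bound in case (A) follows from \eqref{eq:concave}. By \eqref{eq:veryclose}, $\sigma$ is within Hamming distance $e^{-2c\beta}N$ of $\sign(\mm_K)$. Each solution thus arises from at most $e^{N/200}$ good configurations, and we have found at least $e^{N/8}$ distinct solutions.

\medskip\noindent\emph{Step 4: The weights.}
We first show that the spins in $K$ are frozen. As in \cite{Sel}, we use a bound on small principal submatrices. Set $\omega(s):=\sqrt{s\log(e/s)}$, which is increasing on $(0,1]$. If $|J|=sN$, then $\bE\lambda_{\max}(\pm W_{JJ})\leq2\sqrt s$, and there are at most $e^{N\omega(s)^2}$ such sets $J$. By concentration and a union bound, w.h.p.
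\be\label{eq:sub} \|G_{JJ}\|\leq6\,\omega(|J|/N)\qquad\text{for all }J\supset R. \ee
We fix $r\in(0,\frac12)$ such that $36\,\omega(2r)\leq\gamma$.

Let $\sigma$ and $\mm$ be as in Step 3. For $\tau\in\{-1,1\}^N$, let $\tau':=(\tau_R,\sigma)$ and $\Delta:=\tau-\tau'$, and let $j$ be the number of nonzero entries of $\Delta$. By \eqref{eq:veryclose}, the ball $\{\|\tau-\mm\|^2\leq rN\}$ contains all $\tau$ with $j=0$, and on this ball $j\leq rN$. Using \eqref{eq:good}, \eqref{eq:approx} and \eqref{eq:sub}, we find
\[\begin{split} H(\tau)-H(\tau')&=\la\Delta,\yy+\delta_0\xx\ra+\beta\la\Delta,G(\tau'-\xx)\ra+\frac\beta2\la\Delta,G\Delta\ra\\
&\leq-2\gamma\beta j+e^{-c\beta}N+36\beta\,\omega\Big(\frac{j+k}N\Big)\sqrt{j\max(j,k)}. \end{split}\]
If $k\leq j\leq rN$, the last term is at most $\gamma\beta j$. If $j<k$, it is at most $\gamma\beta j+C\beta\,\omega(2k/N)^2k$, and $\beta\,\omega(2k/N)^2\leq C\beta^{-1}\log\beta$. Hence, on the ball,
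\be\label{eq:frozen} H(\tau)\leq H(\tau')-\gamma\beta j+o_\beta(1)k. \ee
The sum over $\tau_K$ is then controlled by
\be\label{eq:sumK} \sum_{j\geq0}\binom nje^{-\gamma\beta j/2}\leq\exp\big(Ne^{-\gamma\beta/2}\big)=e^{o_\beta(1)k}. \ee

Next, with $\wh\tau:=\tau_R-m\one_R$, we have
\[ H(\tau')=H(\xx)+\la\yy_R,\wh\tau\ra+\delta_0mX+\frac\beta2\la\wh\tau,G_{RR}\wh\tau\ra. \]
By \eqref{eq:good}, \eqref{eq:approx} and the two identities in \eqref{eq:basic},
\[ \la\yy_R,\wh\tau\ra=\log p_m(\tau_R)+kI(m)+o_\beta(1)k,\qquad \delta_0mX=\frac{kb^2v^2}4+\frac{b^2m^2X^2}k-\frac{b^2}{4k}\|\wh\tau\|^4. \]
Moreover, $F(\mm)=H(\xx)+kI(m)+kb^2v^2/4+o_\beta(1)k$, by \eqref{eq:veryclose} and the H\"older continuity of $I$. Inserting \eqref{eq:planted}, we arrive at
\be\label{eq:reduced} H(\tau')=F(\mm)+\log p_m(\tau_R)+H_{k,b,m}(\tau_R)+\frac{aX^2}{2k}+o_\beta(1)k. \ee
The terms with $j=0$ give the lower bound in \eqref{eq:ball}, and \eqref{eq:frozen} and \eqref{eq:sumK} give the upper bound.

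To prove \eqref{eq:band}, we evaluate the left hand side of \eqref{eq:id}. By \eqref{eq:veryclose},
\[ \frac{\beta^2}N\la\mm,\tau-\mm\ra^2=\frac{b^2}k(mX-2j)^2+o_\beta(1)k\geq\frac{b^2m^2X^2}k-8b^2j+o_\beta(1)k, \]
with equality if $j=0$. The term $8b^2j$ is absorbed by half of the term $\gamma\beta j$ in \eqref{eq:frozen}. So the sum over the ball is again given by the terms with $j=0$, up to a factor $e^{o_\beta(1)k}$. Outside the ball, \eqref{eq:basic} shows that $\frac{\beta^2}N\la\mm,\tau-\mm\ra^2\geq\beta^2r^2N/16$. Since $|H|\leq2\beta N$ everywhere, for large $\beta$ these configurations together contribute less than a single term with $j=0$. Now \eqref{eq:band} follows from \eqref{eq:reduced}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:embed}]
Apply Proposition \ref{prop:main} with $\theta=0$ and $\hh=h\one$. Then $av=2b^2m^2(1-m^2)\neq1$, so that (A) or (B) holds. Equation \eqref{eq:band} reads $\log Z_{N,\beta,\mm}=\log Z_{k,b,m}+o_\beta(1)k$. Finally, $\frac1k(\log Z_{k,b,m}-\bE\log Z_{k,b,m})\to0$ in probability, by Gaussian concentration.
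\end{proof}

\section{Proof of Theorem \ref{thm:spurious}}\label{sec:spurious}

To produce local maxima, we need the toy model to fail at smaller values of $m$ than those covered by \eqref{eq:BS}. This is a consequence of known results on rank-one matrix estimation \cite{BDM,CLM,LM}, and we include the short deduction.

\begin{lemma}\label{lem:third}
Let $m\in(1/\sqrt3,1)$ and $v=1-m^2$. For all $b<1/v$ sufficiently close to $1/v$, there is $c_1>0$ such that $\bP(Z_{k,b,m}\leq e^{-c_1k})\to1$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $\bQ$ be the law of the sum of a $k\times k$ GOE matrix and an independent spike $\frac bk\wh\sigma\wh\sigma^T$, where $\sigma\sim p_m$. Then $Z:=Z_{k,b,m}$ is the density of $\bQ$ with respect to the GOE law $\bP$. The replica formula of \cite{BDM,LM} states that
\be\label{eq:LM} \lim_{k\to\infty}\frac1k\bE_\bQ\log Z=\sup_{t\geq0}\Big(\psi(t)-\frac{t^2}{4b^2}\Big). \ee
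Here, $\psi(t)$ is the relative entropy of the law of $\sqrt t\,\wh\sigma_1+\xi$ with respect to that of $\xi$, for an independent standard Gaussian $\xi$. (The diagonal entries, which are omitted in \cite{LM}, change $\bE_\bQ\log Z$ by $O(\sqrt k)$.)

Gaussian integration by parts gives $\psi'(t)=\frac12(\bE M_t^2-m^2)$, where $M_t$ is the posterior mean of $\sigma_1$. It can be realized as the solution of $dM_t=(1-M_t^2)\,dB_t$ with $M_0=m$. By It\^o's formula, $V_t:=1-M_t^2$ satisfies
\be\label{eq:ito} \frac d{dt}\bE V_t=-\bE V_t^2,\qquad \frac d{dt}\bE V_t^2=\bE\big(4V_t^2-6V_t^3\big). \ee
Hence $\psi(t)=\frac14v^2t^2+\frac16v^2(3m^2-1)t^3+o(t^3)$ as $t\to0$. The right hand side of \eqref{eq:LM} is therefore positive at $b=1/v$, and also for all nearby $b$.

Under $\bQ$, the function $\log Z$ is $Ck$-Lipschitz in the GOE matrix, and it changes by at most $C$ if one spin of the spike is flipped. By Gaussian concentration and the bounded differences inequality, $\bQ(Z\leq e^{ck})\leq e^{-2c_1k}$ for some $c,c_1>0$ and all large $k$. Consequently,
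\[ \bP\big(Z>e^{-c_1k}\big)\leq\bP\big(Z>e^{ck}\big)+e^{c_1k}\,\bQ\big(Z\leq e^{ck}\big)\leq e^{-ck}+e^{-c_1k}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spurious}]
Every $\mm$ that obeys \eqref{eq:profile} satisfies
\be\label{eq:values}\begin{gathered} P_1(\mm)=b^2v^2+o_\beta(1),\qquad P_2(\mm)=2b^2m^2v+o_\beta(1),\\ S(\mm)=k\big(I(m)-b^2v^2/4+o_\beta(1)\big). \end{gathered}\ee
For (i), we choose $m$ and $b$ as in \cite{BS}, so that $4I(m)<b^2v^2<1$, and we avoid the value $2b^2m^2v=1$. The claim then follows from Theorem \ref{thm:embed}.

For (ii), let $\theta:=\frac12$. At $m^2=\frac13$ and $b=1/v=\frac32$, we have $2b^2m^2v=1$ and $a=\frac34$. We can therefore choose $m^2$ slightly above $\frac13$, and then $b$ slightly below $1/v$, such that $0<a<1$, $2b^2m^2v<1+\epsilon$, and Lemma \ref{lem:third} applies. In particular, we are in case (A) of Proposition \ref{prop:main}.

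We split the expectation in \eqref{eq:ball} according to the magnetization, as in \cite{BS}. By Lemma \ref{lem:third}, the configurations with $X^2\leq c_1k^2$ contribute w.h.p.\ at most $e^{c_1k/2}Z_{k,b,m}\leq e^{-c_1k/2}$. For the others, we use $\bE e^{H_{k,b,m}(\tau)}=1$ and Hoeffding's bound $p_m(X=x)\leq e^{-x^2/2k}$. Their contribution has expectation at most $(k+1)e^{-(1-a)c_1k/2}$. By Markov's inequality, w.h.p.
\[ E_m\exp\Big(H_{k,b,m}+\frac{aX^2}{2k}\Big)\leq e^{-ck}. \]
Together with Proposition \ref{prop:main} and \eqref{eq:values}, this proves (ii) for the matrix \eqref{eq:planted}, uniformly in $\hh$.

It remains to remove the rank-one term from \eqref{eq:planted}. Let $\cE$ be the set of matrices $G$ for which (ii) fails with the field $h\one$. For $s\in\{-1,1\}^R$, let $D_s:=\diag(s,\one_K)$, and let $\bQ_s$ be the law of the matrix \eqref{eq:planted} conjugated by $D_s$. The assertions in (ii) are invariant under $(G,\hh,\mm)\mapsto(D_sGD_s,D_s\hh,D_s\mm)$. Hence $\max_s\bQ_s(\cE)\to0$. The mixture $2^{-k}\sum_s\bQ_s$ has density
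\[ L_k=2^{-k}\sum_s\exp\Big(-\frac\theta2\sqrt{N/k}\,\la s,G_{RR}\,s\ra-\frac{k\theta^2}4\Big) \]
with respect to the GOE law $\bP$. This is the normalized partition function of the SK model with $k$ spins, no field and inverse temperature $\theta<1$. By the theorem of Aizenman, Lebowitz and Ruelle \cite{ALR}, $\log L_k$ converges in distribution to a Gaussian variable (the diagonal entries only add an independent Gaussian of fixed variance). For every $t>0$,
\[ \bP(\cE)\leq\bP(L_k\leq t)+t^{-1}\max_s\bQ_s(\cE). \]
Letting $N\to\infty$ and then $t\to0$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:plefka}}

We first recall the generalized TAP correction. For a distribution function $\zeta$ on $[0,1]$, let $\Phi_\zeta$ solve the Parisi equation $\partial_s\Phi_\zeta=-\frac{\beta^2}2(\partial_x^2\Phi_\zeta+\zeta(s)(\partial_x\Phi_\zeta)^2)$ with $\Phi_\zeta(1,x)=\log2\cosh x$. For $\mm\in[-1,1]^N$ and $q=q(\mm)$, set
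\be\label{eq:gTAP}\begin{split} \TAP(\mm,\zeta)&:=\frac1N\sum_{i=1}^N\inf_{x\in\bR}\big(\Phi_\zeta(q,x)-m_ix\big)-\frac{\beta^2}2\int_q^1s\zeta(s)\,ds,\\ \TAP(\mm)&:=\inf_\zeta\TAP(\mm,\zeta). \end{split}\ee
Let $B_n(\mm,\epsilon',\delta)$ be the set of $(\sigma^1,\dots,\sigma^n)\in B(\mm,\epsilon')^n$ with $|\la\sigma^l,\sigma^{l'}\ra/N-q|<\delta$ for all $l\neq l'$, and let $H^0$ denote $H$ at $h=0$. By \cite[Theorem 1]{CPS2}, for every $t>0$, if $\epsilon',\delta$ are small enough and $n$ is large enough, then w.h.p.
\be\label{eq:CPS} \sup_{\mm\in[-1,1]^N}\Big|\frac1{nN}\log\sum_{B_n(\mm,\epsilon',\delta)}e^{\sum_l(H^0(\sigma^l)-H^0(\mm))}-\TAP(\mm)\Big|\leq t. \ee
We also use the representation of Auffinger and Chen \cite{AC},
\be\label{eq:AC} \Phi_\zeta(q,x)=\max_u\bE\Big[\log2\cosh\Big(x+\beta^2\int_q^1\zeta(s)u_s\,ds+\beta(B_1-B_q)\Big)-\frac{\beta^2}2\int_q^1\zeta(s)u_s^2\,ds\Big], \ee
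where $B$ is a Brownian motion and $u$ ranges over progressively measurable processes with $|u|\leq1$. The reduction to a one-dimensional diffusion below is in the spirit of \cite{JT,CPS1,Lop}. In particular, \cite[Proposition 5.2]{Lop} treats the analogue of the case $\beta^2(1-q)\leq1$.

\begin{proof}[Proof of Theorem \ref{thm:plefka}]
Abbreviate $\TAP_0(\mm):=\frac1N\sum_iI(m_i)+\frac{\beta^2}4(1-q)^2$. For $\zeta\equiv1$ we have $\Phi_\zeta(q,x)=\log2\cosh x+\frac{\beta^2}2(1-q)$, and hence $\TAP(\mm,\zeta)=\TAP_0(\mm)$. We show that no other $\zeta$ gives a smaller value. We may assume that $q<1$.

Let $dM_s=\beta V_s\,dB_s$ on $[q,1]$, where $V_s:=1-M_s^2$ and $M_q=m_i$. In \eqref{eq:AC}, we choose $u=M$ and use the bound $\log2\cosh y\geq yM_1+I(M_1)$. The martingale property and It\^o's formula give $\bE M_1=m_i$, $\bE M_1M_s=\bE M_s^2$ and
\[ \bE M_1(B_1-B_q)=\beta\int_q^1\bE V_s\,ds,\qquad \bE I(M_1)=I(m_i)-\frac{\beta^2}2\int_q^1\bE V_s\,ds. \]
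Therefore, for every $x\in\bR$,
\[ \Phi_\zeta(q,x)-m_ix\geq I(m_i)+\frac{\beta^2}2\int_q^1\big(\bE V_s+\zeta(s)\bE M_s^2\big)\,ds. \]
From now on, let $\bE$ include an average over $i$. Then
\be\label{eq:dual} \TAP(\mm,\zeta)\geq\TAP_0(\mm)+\frac{\beta^2}2\int_q^1(1-\zeta(s))\big(s-\bE M_s^2\big)\,ds. \ee

The function $\bE M_s^2$ equals $q$ at $s=q$, and its derivative is $f(s):=\beta^2\bE V_s^2$. The first condition in \eqref{eq:plefka} says that $f(q)\leq1$. The two conditions together give
\[ \beta^2\bE V_s\leq\beta^2(1-q)=P_1(\mm)+\tfrac12P_2(\mm)\leq\tfrac32. \]
By the Cauchy-Schwarz inequality, $\bE V_s^3\geq(\bE V_s^2)^2/\bE V_s\geq\frac23f(s)\,\bE V_s^2$. Using \eqref{eq:ito} with time rescaled by $\beta^2$, we obtain
\[ f'=\beta^4\,\bE\big(4V_s^2-6V_s^3\big)\leq4\beta^2f(1-f). \]
If instead of $P_2(\mm)\leq1$ we know that $\beta\leq\frac32$, then Jensen's inequality $\bE V_s^3\geq(\bE V_s^2)^{3/2}$ gives $f'\leq4\beta^2f(1-\sqrt f)$. In both cases $f\leq1$ on $[q,1]$. Thus $\bE M_s^2\leq s$, and \eqref{eq:dual} implies that $\TAP(\mm)=\TAP_0(\mm)$.

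To deduce \eqref{eq:lower}, note that every tuple in $B_n(\mm,\epsilon',\delta)$ satisfies
\[ \Big\|\frac1n\sum_{l=1}^n(\sigma^l-\mm)\Big\|^2\leq N\Big(\frac4n+\delta+2\epsilon'\Big). \]
If $\epsilon'\leq\epsilon$ and $\delta$ are small and $n$ is large, replacing $H^0$ by $H$ in \eqref{eq:CPS} therefore changes the exponent by at most $nN\epsilon/2$. We apply \eqref{eq:CPS} with $t=\epsilon/2$ and use $B_n(\mm,\epsilon',\delta)\subset B(\mm,\epsilon)^n$. W.h.p., for all $\mm$ as in the theorem,
\[ \log\sum_{\sigma\in B(\mm,\epsilon)}e^{H(\sigma)}\geq H(\mm)+N\TAP_0(\mm)-\epsilon N=F(\mm)-\epsilon N.\qedhere \]
\end{proof}

\end{document}
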